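\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath}

\begin{document}

\mainmatter

\title{A One-Pass Proof of Individual and Group Stability under a Common Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Individual and Group Stability under a Common Ranking}
\institute{}

\maketitle

\begin{abstract}
We study hedonic games with the \textit{common ranking property}, in which finitely many players judge their coalitions by one shared ranking, possibly with ties. Suksompong showed that every such game has a partition that is core stable, individually stable, and contractually individually stable, and gave an algorithm to find one. We first give a simpler proof of this theorem, algorithm included. The partition is the known greedy one, but all of its properties follow from a single observation about a sorted list, with no induction and no subgames. We then give a second short proof that needs no tie-breaking and also yields Pareto optimality, recovering a theorem of Caskurlu and Kizilkaya. Finally, we record how known potential functions give Suksompong's two results on Nash stability, for subset-neutral and for neutrally anonymous games.
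\end{abstract}

\section{Introduction}

Members of a group often agree on how good the group is. Partners who divide their profit equally do so, as do teammates who all receive the same prize. Such agreement does not remove conflict, since two attractive groups may need the same person. Can the players nevertheless be divided so that no group wishes to break away, and no individual wishes to join a group that would accept her?

These questions belong to the theory of hedonic games, which goes back to Dr\`{e}ze and Greenberg (1980), Banerjee et al.\ (2001), and Bogomolnaia and Jackson (2002). Under a common ranking, Farrell and Scotchmer (1988) obtained a \textit{core stable} partition by repeatedly removing a best coalition. Suksompong (2015, Theorem 3) proved that removing a \textit{largest} best coalition makes the outcome \textit{individually stable} as well. This is the result of his paper that combines individual and group stability, and we take it as the main theorem. The shortest earlier proof that we know is that of Caskurlu and Kizilkaya (2022, Theorem 5), who use the same recursion. They also added Pareto optimality by means of a lexicographic potential (their Theorem 1). For games on graphs, Igarashi and Elkind (2016, Theorem 7) observed that breaking ties toward supersets turns an individual deviation into a blocking coalition. Woeginger (2013) surveys core stability in hedonic games.

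In this paper, we prove the main theorem by looking at why a coalition is \textit{discarded}, whereas the earlier greedy proofs track what the members of each chosen coalition could still have obtained. We sort the coalitions and pass through the list once. The reason for discarding a coalition is then exactly the reason why it cannot upset the outcome. The greedy partition and the tie-breaking idea are due to the authors above; our contribution is the shorter verification. We then show that tie-breaking can be dropped if running time is not a concern, and obtain the theorem with Pareto optimality from one estimate. Finally, we include the two Nash stability theorems of Suksompong's paper, for which we claim no new idea.

\section{Definitions and notation}

In this section, we fix the model and the stability notions.

The set of players is $N=\{1,\ldots,n\}$, and its nonempty subsets are called \textit{coalitions}. Two coalitions \textit{meet} if they share a player. The members of a partition $\pi$ of $N$ are its \textit{parts}, and $C_\pi(i)$ is the part containing player $i$. In a \textit{hedonic game}, each player $i$ has a complete and transitive preference relation $\succeq_i$ on the coalitions containing her. We write $\succ_i$ for strict preference.

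\begin{definition}
A coalition $D$ is a \textit{blocking coalition} for $\pi$ if $D\succ_i C_\pi(i)$ for every $i\in D$. A partition without a blocking coalition is \textit{core stable}.
\end{definition}

\begin{definition}
A \textit{Nash deviation} from $\pi$ is a pair $(i,C)$ with $C\in\pi\cup\{\emptyset\}$, $i\notin C$, and $C\cup\{i\}\succ_i C_\pi(i)$. It is an \textit{individual deviation} if also $C\cup\{i\}\succeq_j C$ for every $j\in C$. An individual deviation is \textit{contractual} if $C_\pi(i)\setminus\{i\}\succeq_k C_\pi(i)$ for every $k\in C_\pi(i)\setminus\{i\}$. A partition is \textit{Nash stable}, \textit{individually stable}, or \textit{contractually individually stable} if it has no deviation of the respective kind.
\end{definition}

\begin{definition}
A \textit{Pareto improvement} on $\pi$ is a partition in which some player is better off and no player is worse off. A partition without a Pareto improvement is \textit{Pareto optimal}.
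\end{definition}

Our main restriction on preferences is the following.

\begin{definition}
A game has the \textit{common ranking property} if each coalition $C$ can be given a real \textit{value} $w(C)$ so that, whenever $i\in C\cap D$, we have $C\succeq_i D$ exactly when $w(C)\geq w(D)$.
\end{definition}

\section{Common rankings}

In this section, we prove the main theorem and compare the proof with earlier ones. We then give a second proof that also covers Pareto optimality.

\begin{theorem}[Suksompong]
\label{thm:main}
Every hedonic game with the common ranking property has a partition that is core stable, individually stable, and contractually individually stable. The following algorithm computes one:
\begin{enumerate}
\item List all coalitions from highest to lowest value. Among coalitions of equal value, put larger ones first, breaking any remaining ties arbitrarily.
\item Pass through the list once, keeping a coalition if and only if it meets no coalition kept earlier.
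\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi$ be the family of kept coalitions. A kept coalition meets itself and a discarded one meets an earlier kept one, so
\begin{equation}
\text{every coalition $D$ meets a member of $\pi$ listed no later than $D$.}
\tag{$*$}
\end{equation}
The members of $\pi$ are disjoint, and by $(*)$ for singletons they cover $N$.

A blocking coalition has a higher value than every part that it meets, so it precedes them all, contrary to $(*)$. The same goes for $C\cup\{i\}$ when $(i,C)$ is an individual deviation, contractual or not: it precedes $C_\pi(i)$, which has a lower value; it precedes $C$ (if nonempty), which has no higher value and is smaller; and it meets no other part. \qed
\end{proof}

The algorithm consists of one sort and one pass, so it runs in time polynomial in the size of the table of values. Each coalition that it keeps is a largest one of highest value among the players not yet covered, so its output is also an output of Suksompong's algorithm. Conversely, any run of his algorithm is reproduced by breaking the remaining ties in Step 1 in favor of the coalitions that the run selects, in order of selection. The proof therefore covers his algorithm under every choice that it allows.

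The earlier proofs are already short, so we specify what has been removed. Suksompong proves core stability by an induction over the rounds of the algorithm. He then proves individual stability by a separate argument with three cases, according to whether the player moves to a later part, moves to an earlier part, or stays alone. Caskurlu and Kizilkaya protect the first chosen coalition against blocking and against entry by two separate arguments, and then recurse on the remaining players, leaving the induction implicit. One could also combine the observation of Igarashi and Elkind with the theorem of Farrell and Scotchmer, which takes an auxiliary game as well as the recursion. The proof above has no induction hypothesis, no subgame or auxiliary game, and no comparison of the times at which two parts were formed. Covering, core stability, and individual stability are three instances of $(*)$, which is read directly from Step 2. Statement $(*)$ itself is the familiar domination property of a greedy independent set, and it also underlies the solution of acyclic dominance relations by von Neumann and Morgenstern (1944).

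The next example shows that the algorithm can miss a Pareto improvement.

\begin{example}
Let $N=\{1,2,3\}$, give value $1$ to $\{1,2\}$, $\{1,3\}$, and $\{2\}$, and give value $0$ to all other coalitions. If the list begins with $\{1,2\}$, the output has parts $\{1,2\}$ and $\{3\}$. The partition with parts $\{1,3\}$ and $\{2\}$ is better for player 3 and equally good for the other two.
\end{example}

To obtain Pareto optimality as well, it suffices to put the values on a steep scale and maximize total utility. This gives an independent proof of existence, in which the sizes of coalitions are never compared.

\begin{theorem}[Caskurlu and Kizilkaya]
\label{thm:pareto}
Every hedonic game with the common ranking property has a partition that is core stable, individually stable (hence contractually individually stable), and Pareto optimal.
\end{theorem}

\begin{proof}
Only the order of the values matters, so we may assume that they are powers of $n+1$ with integer exponents. Call $w(C_\pi(i))$ the utility of player $i$, and choose $\pi$ to maximize the sum of the utilities.

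Suppose that a blocking coalition secedes, an individual deviation is carried out, or a Pareto improvement is made. Then some player gains. Any player who loses has been left behind by a player who gains, and so had the same utility as that player. Let $a>0$ be the highest old utility of a player who gains. That player gains at least $na$, while each of the at most $n-1$ losers loses at most $a$. The sum increases, a contradiction. \qed
\end{proof}

Written in base $n+1$, the sum records how many players have each utility. It is thus the standard numerical encoding of the lexicographic potential of Caskurlu and Kizilkaya, and the single estimate above replaces their three lemmas on sorted utility vectors. The estimate also shows that every sequence of changes of the three kinds terminates. We claim no polynomial bound for this process, and Caskurlu and Kizilkaya (2022, Theorem 4) showed that finding a Pareto optimal partition is NP-hard when the game is given by a list of its individually rational coalitions.

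\section{Subset neutrality and neutral anonymity}

In this section, we treat the two classes of games introduced by Suksompong, so that all of his existence results are covered.

\begin{definition}
A game is \textit{subset-neutral} if there is a real function $v$ on coalitions such that every player $i$ ranks the coalitions $C$ containing her by the utility $\sum_{i\in S\subseteq C}v(S)$. It is \textit{neutrally anonymous} if there is a real function $f$ on $\{1,\ldots,n\}$ such that every player ranks them by the utility $f(|C|)$.
\end{definition}

Taking $w(C)=f(|C|)$ in Theorem \ref{thm:main} gives the following.

\begin{corollary}
Every neutrally anonymous game has a partition that is core stable, individually stable, and contractually individually stable.
\end{corollary}

The next statement combines Theorems 1 and 2 of Suksompong (2015).

\begin{theorem}[Suksompong]
Every subset-neutral game and every neutrally anonymous game has a Nash stable, and hence individually stable, partition.
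\end{theorem}

\begin{proof}
In the two cases, respectively, put
\[
g(C)=\sum_{\emptyset\neq S\subseteq C}v(S)
\qquad\text{and}\qquad
g(C)=\sum_{k=1}^{|C|}f(k).
\]
Then $g(\emptyset)=0$, and the utility of player $i$ in $C$ is $g(C)-g(C\setminus\{i\})$. Choose $\pi$ to maximize $\sum_{C\in\pi}g(C)$. For $A=C_\pi(i)$ and any other $C\in\pi\cup\{\emptyset\}$, moving $i$ to $C$ cannot increase this sum. Hence
\[
g(C\cup\{i\})-g(C)\leq g(A)-g(A\setminus\{i\}),
\]
which says that $A\succeq_i C\cup\{i\}$. \qed
\end{proof}

For subset-neutral games this is Suksompong's own argument, which extends that of Bogomolnaia and Jackson (2002), written with marginal contributions in the manner of Hart and Mas-Colell (1989). We do not claim to have simplified it. For neutrally anonymous games the potential is that of Rosenthal (1973). Using it directly avoids the recursive construction by which Suksompong represents these games as subset-neutral ones.

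\end{document}
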